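\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sD}{\mathcal D}
\newcommand{\sH}{\mathcal H}
\newcommand{\sG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}
\newcommand{\um}{\underline m}
\newcommand{\lmsa}{\textsc{LMSA}}
\newcommand{\locate}{\textsc{Locate}}
\newcommand{\spn}{\textsc{Span}}
\newcommand{\probe}{\textsc{Probe}}

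\title{Multiple-Source Adaptation with Limited Data in Every Domain:\\
The Exact Price of Unknown Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a target domain is close in discrepancy to an unknown mixture of $p$ sources, learning the mixture from $m_0$ target examples costs $\sqrt{p/m_0}$ in the worst case. We show that $p$ can be replaced by an effective number of sources, which can be exponentially smaller, whenever the relevant sources are themselves well served by mixtures of one another. The learner need not know which sources these are, and the target need not resemble any one of them. We then consider $p$ domains with equal sample sizes, each of which is both a source and a target, and a class of VC-dimension $d$. We determine, up to universal constants, the best possible ratio between the worst-domain excess risk of a learner and the guarantee of an oracle that knows every optimal mixture. The ratio is $\Theta(1)$ for $d\ge p\log p$ and $\Theta(\sqrt{p/d}+\log^*p)$ for $d\le p$, and we give its order for all $d$ in between. For a rich class, the penalty $\sqrt{p/m_0}$ therefore disappears altogether.
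\end{abstract}

\section{Introduction}

A learner often has too few labeled examples from the distribution on which it will be tested, and has to borrow data from other domains. With several source domains, the standard remedy is to train on a weighted mixture of their samples. The best weights depend on the unknown distributions. How much is lost by having to learn them?

Discrepancy-based theory began with a single source \citep{bendavid07,mansour09}. For several sources, \citet{crammer08}, \citet{bendavid10} and \citet{konstantinov19} gave bounds that charge each source for its own distance to the target. \citet{even22} obtained optimal sample complexities for stochastic optimization when such pairwise distances are known, and \citet{deng23} studied how to optimize a pairwise bound. These bounds miss a main benefit of mixing: the biases of different sources can cancel.

\citet{mansour21} addressed this by comparing the target with the mixture itself. Their algorithm, \lmsa, trains one model for each point of a cover of the simplex and selects among these models on the target sample. With $p$ sources and $m_0$ target examples, it matches the guarantee of the best mixture up to an additive $\widetilde O(\sqrt{p/m_0})$. They also proved that this penalty is necessary in the worst case. Their result thus leaves no guarantee once there are more sources than target examples. That is the usual situation in personalized and federated learning, where there are many domains and all of them are small.

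The cost of adaptation has also been studied in other models. \citet{hanneke22} and \citet{hanneke26} proved impossibility results for tasks that share an optimal classifier. \citet{blanchard24} estimated many means by convex combinations of empirical means, and approached an oracle in high dimension by exploiting Euclidean structure. \citet{chakraborty26} studied a worst-case ratio to an oracle risk, as we do, for parametric estimation with a separate bias bound for each source. In the last two works the cost also depends on how the number of sources compares with the dimension. \citet{marfoq21} gave EM-type algorithms for clients that are exact mixtures of a few latent distributions. None of these results removes the penalty above for a general hypothesis set.

This paper shows that the penalty is caused by sources that cannot be explained by other sources. Call a family of sources \emph{closed} if each member is close to a mixture of members that has a large effective sample size $n$. We prove three results.

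\begin{enumerate}
\item For a target near the convex hull of a closed family $S$, the number $p$ in the penalty can be replaced, up to logarithms, by $r=\sum_{k\in S}\min\{1,m_k/n\}$, provided the source sample sizes $m_k$ in $S$ are at least $m_0$. The family is unknown and the other sources are arbitrary. Theorem~\ref{thm:main} gives the bound for all sample sizes.

\item Suppose that all $p$ domains have the same sample size and that each is a target. For a class of dimension $d$, the optimal worst-domain ratio to the oracle guarantee is of order
\[
\sqrt{p/d}\;+\;\min\big\{t\ge1:\ \log_2^{(t)}p\le\max\{2,d/p\}\big\},
\]
where $\log_2^{(t)}$ is the $t$-fold iterated logarithm (Theorems~\ref{thm:upper} and~\ref{thm:lower}). No logarithmic factor is hidden, and no relation among the domains is assumed.

\item If the worst domain is replaced by an $\ell_q$ average over domains, for any finite $q$, then the ratio is polynomial in $p$ even when $d=p$ (Proposition~\ref{prop:avg}). So the benchmark of a target has to reflect the sources on which it relies.
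\end{enumerate}
These results are statistical. Like \lmsa, our algorithms rely on exhaustive search.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:fixed} describes the geometry of a closed family. Section~\ref{sec:unknown} gives the algorithms and the lower bounds, and Section~\ref{sec:alt} compares them with other techniques.

\section{Preliminaries}
\label{sec:prelim}

We first fix notation, and then define the oracle and the notion of a closed family.

\subsection{Definitions and notation}

Let $\sH$ be a hypothesis set and $\ell$ a loss with values in $[0,1]$. We assume that the functions $(x,y)\mapsto\ell(h(x),y)$, $h\in\sH$, have pseudo-dimension at most $d$, where $d\ge1$. For binary classification with the zero-one loss, this is the VC-dimension of $\sH$. We observe independent samples of sizes $m_0,\dots,m_p\ge1$ from a target $\sD_0$ and sources $\sD_1,\dots,\sD_p$. The \emph{mass} of $A\subseteq[p]$ is $m(A)=\sum_{k\in A}m_k$, and $m=m([p])$.

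The letters $c,C$ denote positive universal constants that may change from line to line. We make the usual measurability assumptions. If a minimum is not attained, a point within $1/m$ of the infimum may be used, which affects only constants.

We identify domain $k$ with its risk function $f_k(h)=\E_{(x,y)\sim\sD_k}\ell(h(x),y)$. This is an element of the space $\ell_\infty(\sH)$ of bounded functions with the supremum norm $\|\cdot\|$. For $w\in\R^p$, put $f_w=\sum_kw_kf_k$. Let $\Delta_S$ be the set of probability vectors supported on $S\subseteq[p]$, let $\Delta_p=\Delta_{[p]}$, and let $\sD_\lambda=\sum_k\lambda_k\sD_k$. The discrepancy used by \citet{mansour21}, due to \citet{mohri12}, is then
\[
\disc(\sD_k,\sD_\lambda)=\|f_k-f_\lambda\|.
\]
The excess risk on domain $k$ is $\ex_k(h)=f_k(h)-\inf f_k$. For any $g\in\ell_\infty(\sH)$,
\begin{equation}
\label{eq:plug}
h\text{ minimizes }g\quad\Longrightarrow\quad\ex_k(h)\le2\|g-f_k\|.
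\end{equation}

A \emph{test} is a functional $\varphi(f)=\sum_ja_jf(h_j)$ with finitely many terms and $\sum_j|a_j|\le1$. Applied to the loss function of one random example, a test takes values in an interval of length at most one. For a finite-dimensional subspace $V\subseteq\ell_\infty(\sH)$, let $\Phi_V$ be the set of tests that vanish on $V$. The distance to $V$ is a seminorm, and
\begin{equation}
\label{eq:dual}
\|f\|_V:=\min_{v\in V}\|f-v\|=\sup_{\varphi\in\Phi_V}\varphi(f).
\end{equation}
Indeed, restriction to a suitable finite subset of $\sH$ preserves the norm of the finite-dimensional space $V+\R f$ up to any factor larger than one. On a finite set, \eqref{eq:dual} is $\ell_1$--$\ell_\infty$ duality.

We use the following standard bound for fixed weights.

\begin{lemma}
\label{lem:fixed}
Let $\h f_k$ be empirical risk functions of independent samples of sizes $m_k'$. Fix $w\in\R^p$ and let $v=\sum_kw_k^2/m'_k$. For $u>0$, with probability at least $1-e^{-u}$,
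$\|\h f_w-f_w\|\le C\sqrt{v(d+u)}$.
\end{lemma}
\begin{proof}
Each example of domain $k$ has coefficient $w_k/m_k'$, and the squared coefficients sum to $v$. After symmetrization, the process is sub-Gaussian for the metric $\sqrt v\,L_2(Q)$, where $Q$ weights the examples in proportion to their squared coefficients. The $\eta$-covering number of the loss class in $L_2(Q)$ is at most $(C/\eta)^{Cd}$ \citep{haussler95}. Dudley's inequality bounds the expected supremum by $C\sqrt{vd}$, and McDiarmid's inequality adds $\sqrt{vu/2}$.
\end{proof}

\subsection{Problem formulation}

The \emph{effective sample size} of $\lambda\in\Delta_p$ is $n(\lambda)=(\sum_k\lambda_k^2/m_k)^{-1}$. It equals $m$ divided by the skewness of $\lambda$ \citep{mohri19}. By \eqref{eq:plug} and Lemma~\ref{lem:fixed}, training on the $\lambda$-weighted sample has expected excess risk $O(\cE_k(\lambda))$ on domain $k$, where
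\[
\cE_k(\lambda)=\disc(\sD_k,\sD_\lambda)+\sqrt{d/n(\lambda)}.
\]
The oracle knows the distributions and minimizes this bound. Up to logarithms, the guarantee of \lmsa\ is $\min_\lambda\cE_0(\lambda)+\sqrt{p/m_0}$. To improve on it, we apply the same oracle to the sources.

\begin{definition}
Let $\alpha\ge0$ and $n\ge1$. A nonempty set $S\subseteq[p]$ is \emph{$(\alpha,n)$-closed} if for every $k\in S$ there is $W_k\in\Delta_S$ with
\[
\disc(\sD_k,\sD_{W_k})\le\alpha\qquad\text{and}\qquad n(W_k)\ge n.
\]
Its \emph{effective number of sources} is $r=\sum_{k\in S}\min\{1,m_k/n\}$.
\end{definition}

By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
\sum_{j\in T}W_{kj}\le\sqrt{m(T)/n}\qquad\text{for all }k\in S,\ T\subseteq S.
\end{equation}
Hence $n\le m(S)$ and $1\le r\le|S|$. Every set $S$ is $(0,\min_{k\in S}m_k)$-closed with $r=|S|$, since each source may use only its own sample. Allowing a larger $\alpha$ permits a larger $n$ and a smaller $r$. Our bound will hold for every such trade-off.

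We also study the \emph{symmetric scenario}. Here there are $p$ domains with $m_0$ examples each, so that $m=pm_0$, and the learner returns a hypothesis $h_i$ for every $i\in[p]$. The guarantee that the oracle can offer to all members of a set $S$, using only their data, is
\[
\cE(S)=\max_{k\in S}\ \min_{\lambda\in\Delta_S}\cE_k(\lambda).
\]

\section{Fixed closed family}
\label{sec:fixed}

There are two things to prove: that a closed family is nearly contained in a subspace of dimension $\widetilde O(r)$, and that such a subspace can be found from small samples. This section deals with the first.

A member of a closed family can be far from all the sources in its mixture. The next lemma shows that, modulo any subspace, the family nevertheless contains a tight cluster of large mass. The definition says that $k\mapsto f_k$ is nearly harmonic for the Markov chain with rows $W_k$. The proof adapts the entropy method for harmonic functions on graphs; see \citet{benjamini15}.

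\begin{lemma}
\label{lem:cluster}
There is a universal constant $C_1$ for which the following holds. Let $S$ be $(\alpha,n)$-closed, let $V$ be a finite-dimensional subspace, and suppose that
\[
D/2<\max_{k\in S}\|f_k\|_V\le D,\qquad D\ge C_1\alpha\log(2r).
\]
Then there are $i\in S$ and $T\subseteq S$ with $m(T)\ge n/4$ such that, for all $k\in T$,
\[
\|f_k-f_i\|_V\le D/100\qquad\text{and}\qquad\|f_k\|_V>D/4.
\]
\end{lemma}
\begin{proof}
Let $D'=\max_{k\in S}\|f_k\|_V$ and $t=\lceil2\cdot400^2\log(2r)\rceil$. Run the chain $K_0,\dots,K_{t+1}$ with transition rows $W_k$ from a fixed state $K_0$ that attains $D'$.

The probability vector $\pi_j=\min\{1,m_j/n\}/r$ on $S$ satisfies, by Jensen's inequality,
\[
\KL(W_k\,\|\,\pi)\le\log\sum_j\frac{W_{kj}^2}{\pi_j}\le\log\Big(r\sum_jW_{kj}^2\big(1+\tfrac n{m_j}\big)\Big)\le\log(2r).
\]
Thus the mutual information $I(K_t;K_{t+1})$ is at most $\log(2r)$. For $a<t$, the Markov property and the chain rule give
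\[
I(K_{a+1};K_{t+1}\mid K_a)=I(K_{a+1};K_{t+1})-I(K_a;K_{t+1}).
\]
The sum over $a$ telescopes, so for some $a<t$ the left side is at most $\log(2r)/t$. Let $P_j$ be the conditional law of $K_{t+1}$ given $K_j$. The left side equals $\E\KL(P_{a+1}\|P_a)$, so Pinsker's inequality yields
\[
\E\|P_{a+1}-P_a\|_1\le\sqrt{2\log(2r)/t}\le1/400.
\]

One step of the chain changes the conditional mean of $f_{K_j}$ by at most $\alpha$ in norm. Therefore $\|f_{K_j}-f_{P_j}\|\le2t\alpha$ for all $j$, and $\|f_{K_0}-\E f_{K_{a+1}}\|\le t\alpha$. The first bound gives $\E\|f_{K_{a+1}}-f_{K_a}\|_V\le4t\alpha+D/400$. The second gives $\E\|f_{K_{a+1}}\|_V\ge D'-t\alpha$. So the nonnegative quantity
\[
Z(i,k)=\|f_k-f_i\|_V+\big(D'-\|f_k\|_V\big)
\]
satisfies $\E Z(K_a,K_{a+1})\le5t\alpha+D/400$, which is at most $D/200$ if $C_1$ is large enough.

Choose $i\in S$ with $\sum_kW_{ik}Z(i,k)\le D/200$, and let $T=\{k\in S:Z(i,k)\le D/100\}$. By Markov's inequality $\sum_{k\in T}W_{ik}\ge1/2$, and \eqref{eq:cs} gives $m(T)\ge n/4$. Both terms of $Z(i,k)$ are nonnegative and $D'>D/2$, so the two claimed inequalities hold on $T$.
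\end{proof}

Suppose that the functions $f_k$ were known. Adding $f_i$ to $V$ brings all of $T$ within $D/100$ of the subspace, so later clusters at the same scale $D$ are disjoint from $T$. Each cluster contributes at least $1/4$ to the sum that defines $r$. After at most $4r$ additions, all of $S$ is therefore within $D/2$ of $V$, and we can pass to the next scale.

\section{Unknown closed family}
\label{sec:unknown}

The learner knows neither $S$ nor the functions $f_k$. If $m_k\ll d$, it cannot even estimate $f_k$ from the $k$th sample. We will imitate the construction above with a short string of advice, run all such strings, and let the target sample choose among the outcomes.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1/2]$ and $L=\log(2m/\delta)$. Let $S$ be any $(\alpha,n)$-closed set, with effective number of sources $r$, and let $m_*=\min_{k\in S\cup\{0\}}m_k$. With probability at least $1-\delta$, the output $\h h$ of \spn\ (Figure~\ref{fig:span}) satisfies
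\[
\ex_0(\h h)\le2\min_{\lambda\in\Delta_S}\disc(\sD_0,\sD_\lambda)
+C\bigg(\alpha\log(2r)+\sqrt{\frac{dL}{n}}+\sqrt{\frac{rL^3}{m_*}}\bigg).
\]
The algorithm is not given $S$, $\alpha$ or $n$.
\end{theorem}

The dimension $d$ is divided by the effective sample size $n$, and only $r$ is divided by the size of a single sample. The number of sources enters only through $L$.

\subsection{\locate\ algorithm}

The subroutine \locate\ (Figure~\ref{fig:locate}) finds the center of a hidden cluster from $O(L^2)$ bits of advice. Returning a short list of candidates for a hidden minority is the idea of list-decodable estimation \citep{charikar17}, and repeated pruning of a candidate set is in the spirit of the multifilter of \citet{diakonikolas18}.

The subroutine has three parameters: a minimum sample size $\um$, a batch size $B$ and a mass $\nu>0$. Let $N_0=\{k\in[p]:m_k\ge\um\}$ and $J=\lfloor\log_2m\rfloor+1$. Let $\h f_k$ be the empirical risk function of the first $\lceil m_k/2\rceil$ examples of source $k$. The remaining examples are cut into batches of size $B$. The $t$th round of a run, counted across all calls to \locate, uses the $t$th batch. Choices left open in the figure are made by fixed rules that do not look at the current or later batches.

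\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Set $N=N_0$ and repeat the following round.
\begin{enumerate}
\item For $\varphi\in\Phi_V$, let $\med(\varphi)$ be a median of $(\varphi(\h f_k))_{k\in N}$ under the weights $m_k$.
\item Choose a maximal family of pairs $(A_j,\varphi_j)$ such that $\varphi_j\in\Phi_V$, the sets $A_j\subseteq N$ are disjoint, $m(A_j)\ge4\nu$, and $|\varphi_j(\h f_k)-\med(\varphi_j)|>6\gamma$ for all $k\in A_j$.
\item Let $\widetilde f_k$ be the empirical risk function of the current batch of source $k\in N$. Execute the next command:
\begin{itemize}
\item \emph{Stop}: return some $g\in\ell_\infty(\sH)$ with $|\varphi(g)-\med(\varphi)|\le8\gamma$ for all $\varphi\in\Phi_V$.
\item \emph{Cut}$(j,\pm)$: replace $N$ by $\{k\in N:\pm(\varphi_j(\h f_k)-\med(\varphi_j))>0\}$.
\item \emph{Verify}: replace $N$ by $\bigcup_j\{k\in A_j:|\varphi_j(\widetilde f_k)-\med(\varphi_j)|\le4\gamma\}$.
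\end{itemize}
\end{enumerate}
\end{minipage}}
\caption{Algorithm \locate$(V,\gamma)$, driven by a list of commands.}
\label{fig:locate}
\end{figure}

There are at most $2p+2$ possible commands. Call a round \emph{accurate} if $|\varphi_j(\widetilde f_k-f_k)|\le\gamma$ for all $j$ and all $k\in A_j$.

\begin{lemma}
\label{lem:locate}
Let $T\subseteq N_0$ and $z\in\ell_\infty(\sH)$ satisfy $m(T)\ge6\nu J$ and $\|f_k-z\|_V\le\gamma$ for all $k\in T$. Suppose that
\begin{equation}
\label{eq:few}
m\big(\{k\in N_0:|\varphi(\h f_k-f_k)|>\gamma\}\big)<2\nu\qquad\text{for every test }\varphi.
\end{equation}
There is a rule that chooses each command from $z$ and the outcome of steps 1 and 2, with the following property. If its rounds are accurate, \locate\ stops within $J$ rounds and returns $g$ with $\|g-z\|_V\le16\gamma$.
\end{lemma}
\begin{proof}
If $|\varphi(z)-\med(\varphi)|\le8\gamma$ for all $\varphi\in\Phi_V$, choose \emph{Stop}. An admissible $g$ exists, namely $z$, and by \eqref{eq:dual} every admissible $g$ has $\|g-z\|_V\le16\gamma$.

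Otherwise we find a command that at least halves $m(N)$ and decreases $m(T\cap N)$ by less than $6\nu$. By \eqref{eq:few}, for each $\varphi\in\Phi_V$,
\begin{equation}
\label{eq:most}
|\varphi(\h f_k)-\varphi(z)|\le2\gamma\quad\text{for all $k\in T$ outside a set of mass less than $2\nu$.}
\end{equation}

\emph{Case 1: $|\varphi_j(z)-\med(\varphi_j)|>2\gamma$ for some $j$.} Choose \emph{Cut} for this $j$ and keep the side that contains $\varphi_j(z)$. By the definition of a median, at most half the mass of $N$ remains. By \eqref{eq:most}, $T\cap N$ loses less than $2\nu$.

\emph{Case 2: there is no such $j$.} Choose \emph{Verify}. A source $k\in A_j$ that is kept has $|\varphi_j(f_k)-\med(\varphi_j)|\le5\gamma$ by accuracy, and hence $|\varphi_j(\h f_k-f_k)|>\gamma$. By \eqref{eq:few}, the kept part of $A_j$ has mass less than $2\nu\le m(A_j)/2$. So $m(N)$ is at least halved.

Every $k\in T\cap A_j$ is kept, since $|\varphi_j(\widetilde f_k)-\med(\varphi_j)|\le\gamma+\gamma+2\gamma$. The lost part of $T$ is thus $T'=(T\cap N)\setminus\bigcup_jA_j$. Because we did not stop, some $\varphi\in\Phi_V$ has $|\varphi(z)-\med(\varphi)|>8\gamma$. By \eqref{eq:most}, all of $T'$ except for mass less than $2\nu$ satisfies $|\varphi(\h f_k)-\med(\varphi)|>6\gamma$. By maximality in step 2, the members of $T'$ with this property have mass less than $4\nu$. Hence $m(T')<6\nu$.

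It follows that $m(T\cap N)$ stays positive during $J$ such rounds. But $J$ rounds without stopping would give $m(N)\le m/2^J<1$, so that $N$ is empty. The procedure therefore stops within $J$ rounds.
\end{proof}

\subsection{\spn\ algorithm}

A \emph{program of length $R$} consists of a header $(\um,B,n')\in[m]^3$ and $R$ calls. A call specifies a scale $D\in\{1,1/2,\dots,2^{-J}\}$ and at most $J$ commands. To run the program, set $\nu=n'/(24J)$ and $V=\{0\}$. For each call, run \locate$(V,D/100)$ and replace $V$ by $V+\R g$, where $g$ is the output. Programs that cannot be run to the end are discarded. The algorithm \spn\ is given in Figure~\ref{fig:span}. As in \lmsa, the target sample is used only in the final selection.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item For $0\le R\le m$, run every program of length $R$. For each resulting $V$, take a $(1/m)$-cover of $\{v\in V:\|v\|\le2\}$ with at most $(1+4m)^R$ elements.
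\item Let $\sH_R$ contain one minimizer over $\sH$ of each function in these covers.
\item Return the hypothesis that minimizes, over all $R$ and $h\in\sH_R$,
\[
\h f_0(h)+\sqrt{\frac{\log(2^{R+3}|\sH_R|/\delta)}{2m_0}},
\]
where $\h f_0$ is the empirical risk on the target sample.
\end{enumerate}
\end{minipage}}
\caption{Algorithm \spn.}
\label{fig:span}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We exhibit one good program. Let $Q=\lceil4rJ^2\rceil$ and set
\[
\um=\min_{k\in S}m_k,\quad B=\Big\lfloor\frac{\um}{2Q}\Big\rfloor,\quad n'=\lfloor n\rfloor,\quad
D_0=C_2\bigg(\alpha\log(2r)+\sqrt{\frac{dL}n}+\sqrt{\frac{rL^3}{\um}}\bigg),
\]
where $C_2\ge C_1$ is a large universal constant. We may assume $D_0\le1$, as otherwise the theorem is trivial. Since $J\le CL$, this implies $\um\ge2Q$. So $B\ge\um/(4Q)$, and every source in $N_0$ has at least $Q$ batches. Also $S\subseteq N_0$ and $n/(48J)\le\nu\le n/(24J)$.

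\emph{The first halves.} Apply Lemma~\ref{lem:fixed} to each nonempty $A\subseteq N_0$, with weights $m_k/m(A)$ on $A$ and $u=|A|\log(8p/\delta)$. The failure probabilities sum to at most $\sum_{j\ge1}(\delta/8)^j\le\delta/4$. Since $|A|\le m(A)/\um$, outside this failure event every $A\subseteq N_0$ with $m(A)\ge\nu$ satisfies
\[
\Big\|\sum_{k\in A}\frac{m_k}{m(A)}(\h f_k-f_k)\Big\|\le C\Big(\sqrt{d/\nu}+\sqrt{L/\um}\Big)\le\frac{D_0}{100}.
\]
Hence, for every test $\varphi$ and every $\gamma\ge D_0/100$, the set $\{k\in N_0:\varphi(\h f_k-f_k)>\gamma\}$ has mass less than $\nu$. Applying this to $\varphi$ and $-\varphi$ gives \eqref{eq:few}.

\emph{The program.} Go through the scales $D=1,1/2,\dots$ with $D\ge D_0$. There are at most $J$ of them, because $D_0\ge m^{-1/2}$. We maintain $\max_{k\in S}\|f_k\|_V\le D$, which holds at the start. While this maximum exceeds $D/2$, take $i$ and $T$ from Lemma~\ref{lem:cluster}. Append a call at scale $D$ with the commands of Lemma~\ref{lem:locate} for $z=f_i$. That lemma applies since $m(T)\ge n/4\ge6\nu J$. Abandon the construction at the first inaccurate round.

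After a call, every $k\in T$ has $\|f_k\|_V\le17D/100<D/4$. Distances to $V$ never increase, so the sets $T$ used at one scale are disjoint. Each has $\sum_{k\in T}\min\{1,m_k/n\}\ge1/4$. There are thus at most $4r$ calls per scale, at most $4rJ$ calls in total, and at most $Q$ rounds. If the construction is not abandoned, it ends with $\max_{k\in S}\|f_k\|_V\le D_0$.

\emph{The batches.} In this construction, the pairs $(A_j,\varphi_j)$ and the radius $\gamma$ of round $t$ are determined by the distributions, the first halves and the first $t-1$ batches. They are independent of batch $t$. By Hoeffding's inequality, the probability that some round is inaccurate is at most
\[
2pQ\exp\big(-2B(D_0/100)^2\big)\le\delta/4.
\]
Here we used $p,Q\le m$ and $BD_0^2\ge cC_2^2L$.

\emph{Selection.} Suppose that both events above hold. Let $R\le4rJ$ be the length of the program, and note that $R\le Q\le m$. Let $\lambda\in\Delta_S$. By convexity, some $v\in V$ has $\|v-f_\lambda\|\le D_0$, and so $\|v\|\le2$. By \eqref{eq:plug}, some $h\in\sH_R$ has
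\[
\ex_0(h)\le2\big(\disc(\sD_0,\sD_\lambda)+D_0+1/m\big).
\]
Counting programs and cover points gives
\[
\log|\sH_R|\le3\log m+R\log\big((J+1)(2p+3)^J(1+4m)\big)\le CrL^3.
\]
All the lists are independent of the target sample. By Hoeffding's inequality and the union bound, with probability at least $1-\delta/2$, each penalty in step 3 bounds $|\h f_0-f_0|$ on its list. Then $\ex_0(\h h)\le\ex_0(h)+C\sqrt{rL^3/m_0}$, which proves the theorem.
\end{proof}

In the symmetric scenario, let each domain hold out $\lfloor m_0/2\rfloor$ examples as its target sample and contribute the rest as a source. Running \spn\ once for each domain gives a bound with no additive penalty.

\begin{corollary}
\label{cor:sym}
In the symmetric scenario with $m_0\ge2$, with probability at least $1-\delta$, every $i\in[p]$ satisfies
\[
\ex_i(h_i)\le CL^{3/2}\min_{S\ni i}\sqrt{1+|S|/d}\ \,\cE(S).
\]
\end{corollary}
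\begin{proof}
Fix $i$ and a minimizing $S$, and let $\e=\cE(S)$. We may assume $\e\le1/2$. For the reduced samples, $S$ is $(\e,d/(2\e^2))$-closed, with $r\le2|S|m_0\e^2/d$ and $m_*\ge m_0/3$. The first term of Theorem~\ref{thm:main} vanishes because $i\in S$. Apply the theorem with confidence parameter $\delta/p$ and take a union bound over $i$.
\end{proof}

Thus, if any group of at most $d$ domains could guarantee all its members error $\e$ by mixing their data with full knowledge of the distributions, then each member obtains $\widetilde O(\e)$ without that knowledge.

\subsection{\probe\ algorithm}

For the worst domain of the symmetric scenario, the factors of $L$ can be removed. Define the \emph{price of unknown mixtures} by
\[
\rho(p,d,m_0)=\sup_{\sH,\ell}\ \inf_{\text{learner}}\ \sup_{\sD_1,\dots,\sD_p}\frac{\max_i\E[\ex_i(h_i)]}{\cE([p])},
\]
where the outer supremum is over classes and losses of pseudo-dimension at most $d$. Let
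\[
\tau=\min\big\{t\ge1:\ \log_2^{(t)}p\le\max\{2,d/p\}\big\}.
\]

The algorithm \probe\ (Figure~\ref{fig:probe}) looks for a small set of hypotheses that can tell apart all mixtures of low skewness. It then fits each domain on that set by minimum distance estimation, as in \citet{yatracos85}. Each of its outputs is a model trained on a mixture. In the figure, $|w|=\sqrt p\,\|w\|_2$, so that $|\lambda|^2=m/n(\lambda)$ is the skewness. For $\sG\subseteq\sH$ we write $\|f\|_{\infty,\sG}=\max_{h\in\sG}|f(h)|$. Finally, $\chi=\max\{\chi_0,d/p\}$, and $\chi_0,C_3$ are universal constants.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Take three disjoint parts of size $m'=\lfloor m_0/3\rfloor$ from each sample, with empirical risk functions $\h f_k,\h f'_k,\h f''_k$. For each power of two $s\in[1,2p]$:
\begin{enumerate}
\item Let $F_s=\{\h f_\lambda:\lambda\in\Delta_p,\ |\lambda|^2\le s\}$.
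\item Among nonempty sets $\sG\subseteq\sH$ of size at most $e^{C_3s\chi}$, let $\sG_s$ minimize
\[
\mathrm{slack}(\sG)=\sup_{f,f'\in F_s}\big(\|f-f'\|-2\|f-f'\|_{\infty,\sG}\big).
\]
\item For each $i$, let $g_{i,s}$ minimize $\|g-\h f'_i\|_{\infty,\sG_s}$ over $g\in F_s$, and let $h_{i,s}$ minimize $g_{i,s}$.
\end{enumerate}
For each $i$, return the $h_{i,s}$ that minimizes $\h f''_i(h_{i,s})+\sqrt{s/m'}$.
\end{minipage}}
\caption{Algorithm \probe.}
\label{fig:probe}
\end{figure}

\begin{theorem}
\label{thm:upper}
In the symmetric scenario with $p\ge2$ and $m_0\ge3$, the outputs of \probe\ satisfy
\[
\max_i\E[\ex_i(h_i)]\le C\big(\sqrt{p/d}+\tau\big)\,\cE([p]).
\]
\end{theorem}

The proof, given in Appendix~\ref{app:upper}, uses the spectrum of the matrix of oracle weights in place of clusters.

\subsection{Lower bounds}

Both terms of Theorem~\ref{thm:upper} are necessary, even for binary classification and for learners that may return classifiers outside $\sH$. The proofs for this subsection are in Appendix~\ref{app:lower}.

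\begin{theorem}
\label{thm:lower}
Let $p\ge2$, $m_0\ge3\log_2p$ and $1\le d\le pm_0$. Then $\rho(p,d,m_0)\ge c(\sqrt{p/d}+\tau)$. Consequently,
\[
\rho(p,d,m_0)=\Theta\big(\sqrt{p/d}+\tau\big).
\]
\end{theorem}

The condition $d\le pm_0$ only excludes cases where the oracle bound exceeds one. For $d\ge p\log_2p$ we have $\tau=1$, and the price is constant. For $d=p$ it is unbounded and grows as $\log^*p$.

One might hope to match the oracle bound $\cE_i^*=\min_{\lambda\in\Delta_p}\cE_i(\lambda)$ of each domain separately, or at least on average. This is impossible.

\begin{proposition}
\label{prop:avg}
Let $d=p$ be large enough, $m_0\ge p$ and $q\in[1,\infty)$. There is a class of VC-dimension at most $d$ such that, for every learner in the symmetric scenario, some distributions satisfy
\[
\Big(\frac1p\sum_i\big(\E[\ex_i(h_i)]\big)^q\Big)^{1/q}\ge c\,p^{\min\{1/(3q),\,1/6\}}\Big(\frac1p\sum_i(\cE_i^*)^q\Big)^{1/q}.
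\]
\end{proposition}

\section{Alternative techniques}
\label{sec:alt}

The main alternative to mixture discrepancy is the pairwise bound
\[
\mathcal P_i(\lambda)=\sum_k\lambda_k\disc(\sD_i,\sD_k)+\sqrt{d/n(\lambda)}\ \ge\ \cE_i(\lambda).
\]
The following examples show that our guarantees cannot be obtained by minimizing $\mathcal P_i$, even when all pairwise discrepancies are known exactly. Both are in the symmetric scenario with $p=d\ge m_0$, where the guarantees of \lmsa\ and of local training are vacuous.

\begin{example}
Take $b=\Theta(\log p)$ base distributions such that the discrepancy between two of their mixtures is at least a constant times the $\ell_1$ distance between the weights. Let each base distribution be shared by $p/(2b)$ domains. Let the other $p/2$ domains be mixtures whose weights are at constant $\ell_1$ distance from one another and from the vertices of the simplex. For a mixed domain $i$, either $\lambda_i\ge1/2$ or half of the weight lies on distant domains. Hence $\mathcal P_i(\lambda)\ge c$ for all $\lambda$.

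On the other hand, spreading each base weight evenly over the copies gives $\cE([p])\le\sqrt{2b/m_0}$. By Theorem~\ref{thm:upper}, every domain reaches excess risk $\e$ with $O(\log p\,(\log^*p)^2/\e^2)$ examples per domain. The other three guarantees require $\Omega(p)$ examples. If all domains are perturbed arbitrarily by $\alpha$ in discrepancy, $\cE([p])$ increases by at most $2\alpha$.
\end{example}

\begin{example}
Let the domains sit at equally spaced points $\theta$ of a circle, in an unknown order. Suppose that $\theta\mapsto f_\theta(h)$ has second derivative bounded by a constant, uniformly in $h$, and that discrepancy is comparable to distance on the circle. A symmetric window of width $w$ has discrepancy $O(w^2)$, because the first-order terms cancel, and effective sample size of order $wm$. Hence $\cE([p])=O(m_0^{-2/5})$, and \probe\ attains this rate within a factor $O(\log^*p)$. The pairwise bound charges order $w$ for weights spread over width $w$, and gives only the rate $m_0^{-1/3}$.
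\end{example}

When the sources form no useful closed family, \lmsa\ can be better than \spn. Its candidates also depend only on the sources, so adding them to the final selection gives the smaller of the two bounds, up to constants.

\section{Conclusion}

The cost of learning a mixture is controlled by an effective number of sources, which is small when the sources can be explained by one another. When every domain is a target, the worst-domain price of unknown mixtures is of order $\sqrt{p/d}+\tau$, and it is constant for rich classes. We do not know the best logarithmic factors in Theorem~\ref{thm:main}, or whether $m_*$ there can be replaced by $m_0$. It also remains open for which classes these guarantees can be achieved in polynomial time.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Let $\e=\cE([p])$, and let $W_k$ minimize $\cE_k$ over $\Delta_p$. Then $\|f_k-f_{W_k}\|\le\e$ and $1\le|W_k|^2\le\min\{p,\e^2m/d\}$. Throughout this appendix, $s$ is the smallest power of two that is at least $\max_k|W_k|^2$. Thus
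\begin{equation}
\label{eq:s}
s\le2p,\qquad s\le2\e^2m/d.
\end{equation}
Let $\psi(\gamma)=\log(2\gamma^3)$. Fix $\chi_0\ge2$ such that $\psi(\gamma)\le\gamma/2$ and $\psi(\psi(\gamma))\le\log_2\gamma$ for all $\gamma>\chi_0$.

\subsection{Covering the mixtures}

\begin{lemma}
\label{lem:cover}
There are a subspace $V$ with $\dim V\le4s$ and a finite set $U\subseteq\ell_\infty(\sH)$ with $\log|U|\le Cs\chi$, such that every $f_\lambda$, $\lambda\in\Delta_p$, is within distance $4\tau\e$ of $U+V$.
\end{lemma}
\begin{proof}
Define the linear map $Mw=\sum_kw_kW_k$ on $\R^p$. Then
\begin{equation}
\label{eq:step}
\|f_w-f_{Mw}\|\le\e\|w\|_1,\qquad\|Mw\|_1\le\|w\|_1\le|w|.
\end{equation}

\emph{Step 1: short weight vectors lie near a subspace.} The squared Frobenius norm of $M$ is $\sum_k\|W_k\|_2^2\le s$. So at most $4s$ singular values exceed $1/2$, and $M=M_1+M_2$ with $\operatorname{rank}M_1\le4s$ and $\|M_2\|_{\mathrm{op}}\le1/2$. Let $V=\{f_{M_1u}:u\in\R^p\}$. Given $w$, put $u=(I-M_2)^{-1}w$. Then $|u|\le2|w|$ and $w=(u-Mu)+M_1u$. By \eqref{eq:step},
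\begin{equation}
\label{eq:res}
\|f_w\|_V\le\|f_u-f_{Mu}\|\le2\e|w|.
\end{equation}

\emph{Step 2: a covering bound.} For $a\le2$ and $\gamma\ge1$, let
\[
\Omega(a,\gamma)=\{w\in\R^p:\|w\|_1\le a,\ |w|\le e^\gamma\}.
\]
Let $\xi$ be a standard Gaussian vector. The variables $G_k=\sqrt p\,\langle\xi,W_k\rangle$ are centered Gaussians of variance at most $s$, so $\E(|G_k|-\theta)_+^2\le se^{-\theta^2/(2s)}$ for $\theta\ge0$. For $w\in\Omega(a,\gamma)$,
\[
\sqrt p\,\langle\xi,Mw\rangle=\sum_kw_kG_k\le2\theta+e^\gamma\Big(\frac1p\sum_k(|G_k|-\theta)_+^2\Big)^{1/2}.
\]
With $\theta=2\sqrt{s\gamma}$, the right side has expectation at most $5\sqrt{s\gamma}$. Sudakov's inequality \citep[Chapter~3]{ledoux91} states that a bounded set $K\subseteq\R^p$ has a Euclidean $\eta$-cover whose size has logarithm at most $C(\E\sup_{x\in K}\langle\xi,x\rangle)^2/\eta^2$. Hence
\begin{equation}
\label{eq:sud}
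M\Omega(a,\gamma)\text{ has an $\eta$-cover in $|\cdot|$ of size at most }\exp(Cs\gamma/\eta^2).
\end{equation}

\emph{Step 3: reducing the skewness.} Take $\eta=\gamma$ in \eqref{eq:sud} and put $\kappa=\gamma^3/p$. Replace each cover point $u$ by the vector $u'$ with $u'_j=\operatorname{sign}(u_j)(|u_j|-\kappa)_+$. Let $x\in M\Omega(a,\gamma)$, and let $u$ be a cover point with $|x-u|\le\gamma$. Then $|x-u'|\le\gamma+\gamma^3\le2\gamma^3$. Moreover,
\[
|x_j-u'_j|\le|x_j|+(|x_j-u_j|-\kappa)_+\le|x_j|+\frac{(x_j-u_j)^2}{4\kappa}.
\]
For the first inequality, note that $u'_j$ lies between $0$ and $x_j$ when $|x_j-u_j|\le\kappa$, and that $u'_j$ is a $1$-Lipschitz function of $u_j$. Summing over $j$ gives $\|x-u'\|_1\le a+1/(4\gamma)$. So the set $U'$ of modified cover points satisfies
\begin{equation}
\label{eq:red}
M\Omega(a,\gamma)\subseteq U'+\Omega\big(a+\tfrac1{4\gamma},\,\psi(\gamma)\big),\qquad\log|U'|\le Cs/\gamma.
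\end{equation}

\emph{Step 4: iteration.} Let $\gamma_0=\log_2p$ and $\gamma_{j+1}=\psi(\gamma_j)$. Then $\Delta_p\subseteq\Omega(1,\gamma_0)$. Let $j^*$ be the first index with $\gamma_{j^*}\le\chi$. As long as the sequence exceeds $\chi$, induction gives $\gamma_{2i}\le\log_2^{(i+1)}p$. Hence $j^*\le2(\tau-1)$. Also $\sum_{j<j^*}1/\gamma_j\le2/\chi\le1$, because the sequence at least halves at each of these steps.

Start from $w_0=\lambda$. For $j<j^*$, use \eqref{eq:red} to write $Mw_j=u_j+w_{j+1}$. All the $w_j$ have $\ell_1$ norm at most $2$, and there are at most $e^{Cs}$ possible sequences $(u_j)_{j<j^*}$. Since $w_{j^*}\in\Omega(2,\chi)$, we can finally use \eqref{eq:sud} with $\eta=1$ to write $Mw_{j^*}=u_{j^*}+w_{j^*+1}$, where $|w_{j^*+1}|\le1$ and $u_{j^*}$ takes at most $e^{Cs\chi}$ values. Let $U$ be the set of all possible sums $\sum_{j\le j^*}f_{u_j}$. By \eqref{eq:step} and \eqref{eq:res},
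\[
\Big\|f_\lambda-\sum_{j\le j^*}f_{u_j}\Big\|_V\le2\e(j^*+1)+2\e\le4\tau\e.\qedhere
\]
\end{proof}

\subsection{Analysis of the algorithm}

Let $\eta=\sup_{|w|^2\le s}\|\h f_w-f_w\|$. A Euclidean ball in $\R^p$ has a net of half its radius with at most $5^p$ points, and $\eta$ is at most twice the maximum over this net. Lemma~\ref{lem:fixed} and the union bound give
\begin{equation}
\label{eq:eta}
\E\eta\le C\sqrt{s(d+p)/m}.
\end{equation}

For every $R$-dimensional subspace $V'\subseteq\ell_\infty(\sH)$, there is a set $\sG$ of at most $5^R$ hypotheses with $\|v\|\le2\|v\|_{\infty,\sG}$ on $V'$. Indeed, the evaluation functionals lie in the unit ball of the dual of $V'$. A maximal $(1/2)$-separated set of them has at most $5^R$ elements and gives $\|v\|\le\|v\|_{\infty,\sG}+\|v\|/2$.

Take $U,V$ from Lemma~\ref{lem:cover}. Let $\sG$ be the union of such sets for the subspaces $V+\R(u-u')$, $u,u'\in U$. Its size is at most $|U|^25^{4s+1}\le e^{C_3s\chi}$, which fixes $C_3$. For $f,f'\in F_s$, the difference $f-f'$ is within $\zeta=2(4\tau\e+\eta)$ of an element $v$ of one of these subspaces. Hence
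\[
\|f-f'\|\le2\|v\|_{\infty,\sG}+\zeta\le2\|f-f'\|_{\infty,\sG}+3\zeta,
\]
and so $\mathrm{slack}(\sG_s)\le3\zeta$.

Fix $i$ and let $f=\h f_{W_i}$. Then $f\in F_s$ and $\|f-f_i\|\le\e+\eta$. By the choice of $g_{i,s}$, we have $\|g_{i,s}-f\|_{\infty,\sG_s}\le2\|f-\h f'_i\|_{\infty,\sG_s}$. Therefore
\[
\|g_{i,s}-f_i\|\le5(\e+\eta)+3\zeta+4\|\h f'_i-f_i\|_{\infty,\sG_s}.
\]
The set $\sG_s$ depends only on the first parts of the samples. By Hoeffding's maximal inequality, the last norm has expectation at most $C\sqrt{s\chi/m_0}$.

For the final selection, let
\[
Y=\max_{j}\Big(\big|\h f''_i(h_{i,2^j})-f_i(h_{i,2^j})\big|-\sqrt{2^j/m'}\Big)_+.
\]
Integrating Hoeffding's inequality and summing over $j$ gives $\E Y\le C/\sqrt{m'}$. The selected hypothesis satisfies $\ex_i(h_i)\le\ex_i(h_{i,s})+2\sqrt{s/m'}+2Y$. With \eqref{eq:plug} and \eqref{eq:eta}, we obtain
\[
\E[\ex_i(h_i)]\le C\Big(\tau\e+\sqrt{s(d+p)/m}+\sqrt{s\chi/m_0}\Big).
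\]
By \eqref{eq:s}, $m=pm_0$ and the definition of $\chi$, each square root is at most $C\e\sqrt{1+p/d}$. This proves the theorem. \qed

\section{Proofs of the lower bounds}
\label{app:lower}

All constructions use labels in $\{\pm1\}$ and the zero-one loss.

\subsection{A family of nested domains}

Fix $t\ge1$ and integers $b=b_0>b_1>\dots>b_t=1$, each dividing the previous one, with $b\le m_0$. Let $\beta=\frac12\sqrt{b/m_0}$. The \emph{blocks of level $l$} are the consecutive intervals of length $b_l$ that partition $[b]$. An input is a pair $(I,\omega)$, where $I$ is a block of level at least one and $\omega\colon\{0,1\}^I\to\{\pm1\}$ is a function. The hypotheses are
\[
h_u(I,\omega)=\omega(u_I),\qquad u\in\{0,1\}^b,
\]
so the VC-dimension is at most $b$.

The \emph{null} distribution gives a fixed input a uniformly random label. For a block $I$ of level $l\in\{0,\dots,t\}$ and $v\in\{0,1\}^I$, the distribution $\sD_{I,v}$ first draws $l'$ uniformly from $[t]$. If $l'<l$, it draws a null example. Otherwise it draws a uniform block $I'\subseteq I$ of level $l'$ and a uniform $\omega$, and gives the input $(I',\omega)$ the label $\omega(v_{I'})$ with probability $(1+\beta)/2$. The risk of $h_u$ under $\sD_{I,v}$ is
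\begin{equation}
\label{eq:risk}
\frac12-\frac{\beta}{2t}\sum_{l'=\max\{l,1\}}^{t}\ \Pr_{I'\subseteq I\text{ of level }l'}[u_{I'}=v_{I'}].
\end{equation}
For $l<t$, the \emph{children} of $\sD_{I,v}$ are the $b_l/b_{l+1}$ distributions $\sD_{I',v_{I'}}$ with $I'\subseteq I$ of level $l+1$. Their uniform mixture reproduces all terms of \eqref{eq:risk} except the one with $l'=l$. Its discrepancy from $\sD_{I,v}$ is thus at most $\beta/(2t)$, and it is zero if $l=0$. A distribution of level $t$ is within discrepancy $\beta/(2t)$ of the null distribution.

\begin{lemma}
\label{lem:hard}
Let $\sigma$ be uniform on $\{0,1\}^b$. A learner that receives $m_0$ examples from $\sD_{[b],\sigma}$, together with any data independent of $\sigma$ and of these examples, has expected excess risk at least $\beta/100$ on $\sD_{[b],\sigma}$.
\end{lemma}
\begin{proof}
The input marginal does not depend on $\sigma$. The relative entropy of one example with respect to the same marginal with a uniform label is at most $\beta^2$. So the mutual information between $\sigma$ and the data is at most $m_0\beta^2=b/4$. Suppose an estimator of $\sigma$ gets an expected fraction $x$ of the bits wrong. Fano's inequality for each bit, with concavity of the binary entropy $H_2$, gives $\log2-H_2(x)\le1/4$. Hence $x\ge1/10$.

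Let $h$ be the returned classifier, which need not lie in $\sH$. Put $a_I(v)=\E_\omega[h(I,\omega)\,\omega(v)]$. Then $\sum_va_I(v)^2\le1$ by Bessel's inequality. The excess risk of $h$ is $\frac\beta2\E_{l,I}[1-a_I(\sigma_I)]$, where $l$ is uniform on $[t]$ and $I$ is a uniform block of level $l$.

For each level, estimate $\sigma$ by choosing a maximizer of $a_I$ on every block. On a wrongly estimated block, $a_I(\sigma_I)\le1/\sqrt2$. The fraction of wrong blocks is at least the fraction of wrong bits. The expected excess risk is therefore at least $\frac\beta2(1-1/\sqrt2)/10\ge\beta/100$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The constant term.} If all domains coincide, then $\cE([p])=\sqrt{d/m}$. For $d\le m$, the minimax excess risk of agnostic learning from $m$ examples, for a class of VC-dimension $d$, is at least $c\sqrt{d/m}$ \citep[Chapter~14]{devroye96}. So $\rho\ge c$.

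\emph{The term $\sqrt{p/d}$.} Take one input and the two constant classifiers. Let $\sD_\pm$ give the label $+1$ with probability $\frac12\pm\frac1{8\sqrt{m_0}}$. Divide domains $2,\dots,p$ as evenly as possible between $\sD_+$ and $\sD_-$, and let domain $1$ be either of the two. Each domain shares its distribution with at least $p/4$ domains, counting itself, so $\cE([p])\le2\sqrt{d/m}$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $1/2$. Under one of them, domain $1$ has expected excess risk at least $c/\sqrt{m_0}$. So $\rho\ge c\sqrt{p/d}$.

\emph{The term $\tau$.} By the two bounds above, we may assume that $\tau$ exceeds a large constant and that $d\ge\sqrt p$. Let $x=\max\{2,d/p\}$ and $t=\lfloor(\tau-2)/3\rfloor$. Let $\Gamma$ be the smallest power of two that is at least $t^3x$, and define
\[
b_t=1,\qquad b_{l-1}=\Gamma\,2^{b_l}\quad(1\le l\le t).
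\]
These are powers of two, so each divides the previous one.

We check that $b=b_0\le\log_2p$. Write $\exp_2^{(j)}$ for the $j$-fold iterate of $y\mapsto2^y$. Since $y2^y\le2^{2^y}$, we have $b\le\exp_2^{(2t)}(\Gamma)$. For large $t$, $\Gamma\le2t^3x\le\exp_2^{(t)}(x)$. The definition of $\tau$ gives $\log_2p>\exp_2^{(\tau-2)}(x)$, and $3t\le\tau-2$, so the claim follows. In particular, $b\le m_0$ and $b\le d$.

Level $l\in[t]$ has $R_l=(b/b_l)2^{b_l}\le b^2$ distributions. Assign $\lceil p/(4tR_l)\rceil$ domains to each of them. This uses at most $p/4+tb^2\le p/2-1$ domains. Let one further domain be $\sD_{[b],\sigma}$, and let the remaining domains, at least $p/2$ of them, be null. Only one domain depends on $\sigma$.

A domain of level $l<t$ can give equal weight to its children and spread each weight evenly over the copies of that child. The skewness of this mixture is at most
\[
\frac{b_{l+1}}{b_l}\cdot4tR_{l+1}=\frac{4tb\,2^{b_{l+1}}}{b_l}=\frac{4tb}{\Gamma}.
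\]
Null domains and domains of level $t$ can use the uniform mixture of the null domains, whose skewness is at most $2\le4tb/\Gamma$. All these mixtures have discrepancy at most $\beta/(2t)$. Since $\Gamma\ge t^3d/p$, for every $\sigma$,
\[
\cE([p])\le\frac\beta{2t}+\sqrt{\frac{4tb\,d}{\Gamma\,pm_0}}\le\frac\beta{2t}+\frac2t\sqrt{\frac b{m_0}}\le\frac{5\beta}t.
\]
By Lemma~\ref{lem:hard}, every learner has expected excess risk at least $\beta/100$ for some $\sigma$. Hence $\rho\ge t/500\ge c\tau$. The matching upper bound is Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:avg}}

Use the nested family with $t=1$ and $b=\lfloor p^{2/3}\rfloor$, so that $\beta=\Theta(p^{1/3}/\sqrt{m_0})$. Assign one domain to each of the $2b$ distributions of level one, and let $\lceil p/4\rceil$ domains be null. Each remaining domain $i$, and there are at least $p/2$ of them, is $\sD_{[b],\sigma_i}$ for an independent uniform $\sigma_i$.

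Such a domain has zero discrepancy from the uniform mixture of its $b$ children, so $\cE_i^*\le\sqrt{p/(bm_0)}\le C\beta p^{-1/6}$. A null domain has $\cE_i^*\le2/\sqrt{m_0}\le C\beta p^{-1/6}$. Each of the $2b$ domains of level one can use the null domains, which gives $\cE_i^*\le C\beta$. Therefore
\[
\Big(\frac1p\sum_i(\cE_i^*)^q\Big)^{1/q}\le C\beta\big(p^{-1/6}+p^{-1/(3q)}\big).
\]
By Lemma~\ref{lem:hard}, for some choice of the strings $\sigma_i$, the mean of $\E[\ex_i(h_i)]$ over all domains is at least $\beta/200$. The $\ell_q$ mean is at least as large, which proves the proposition. \qed

\end{document}
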